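\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}_n}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Misspecification Doubles the Largest Advantage of Hidden Quantum Markov Models over Classical HMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden quantum Markov models (HQMMs) have recently been reported to outperform hidden Markov models (HMMs) on data that were not generated by a quantum model. We ask how large such an advantage can be, and whether it is largest on data that an HQMM did generate. We determine both extremes up to absolute additive constants, over all finite alphabets. On data generated by an $n$-dimensional HQMM, the largest log-likelihood advantage over the best $n$-state HMM is $\frac12\log n+O(1)$ nats per symbol. This is half of what Holevo's bound allows. On arbitrary stationary data, the largest advantage of an $n$-dimensional HQMM over the best $N$-state HMM is $\log_+(n/\log 2N)+O(1)$, uniformly in $n$ and $N$, and it is attained on the output of a larger classical HMM. At equal size, an HQMM can therefore gain asymptotically twice as much on classical data that it cannot reproduce as on any data that it can. The main tool is a classical replacement for the quantum memory whose loss decreases as the memory becomes more informative about the future.
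\end{abstract}

\tableofcontents

\section{Introduction}
A hidden Markov model (HMM) explains the dependence in a sequence through a latent variable with finitely many values. The number of values limits how much the past can say about the future. In applications the source is usually more complicated than the model, and competing models are compared by the log-likelihood per symbol that they assign to test data.

A hidden quantum Markov model (HQMM) uses an $n$-dimensional quantum system as its latent variable \citep{monras}. Quantum memory can lower the cost of reproducing a process exactly \citep{gu}, and some HQMMs have no finite classical realization \citep{fanizza}. \citet{gao} prove a superpolynomial separation when the classical model must have the same support, and \citet{lumbreras} prove one for predictions along a specified trajectory. Closest to our question, \citet{yang} exhibit small processes on which quantum models have lower Kullback--Leibler distortion than every unifilar classical model of the same dimension. Related accuracy--memory trade-offs are studied by \citet{banchi} and \citet{sundar}, and the size of the quantum advantage in other tasks by \citet{bernal} and \citet{chaturvedi}. In the opposite direction, Markov predictors with long windows match finite classical and quantum memories \citep{sharan,cifuentes}, but their number of states grows with the alphabet.

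The learning literature tests HQMMs against HMMs on two kinds of data: the output of an HQMM, and data of classical origin \citep{srinivasan,adhikary}. The first is treated as the favorable case and the second as the difficult one. \citet{ning} makes this distinction central and reports that HQMMs trained by Newton--Schulz iterations also win on the second kind. This raises a question that does not depend on the training method: \emph{on which kind of data can an HQMM win by more?} To our knowledge, the only general alphabet-free bound at equal size is the bound of $\log n$ nats per symbol that follows from the dimension of the memory \citep{holevo}. It does not distinguish the two cases.

This paper shows that the usual ordering is reversed in the extreme. The main results are the following.
\begin{itemize}
\item On data generated by an $n$-dimensional HQMM, the largest advantage over $n$-state HMMs is $\frac12\log n+O(1)$ (Theorem~\ref{thm:own}). An HMM that emits independent pairs of symbols always comes this close.
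\item On arbitrary stationary data, the largest advantage over $N$-state HMMs is $\log_+(n/\log 2N)+O(1)$ (Theorem~\ref{thm:any}). At $N=n$ this is $\log n-\log\log n+O(1)$.
\item An advantage of $(1-\varepsilon)\log n$ already occurs for an explicit first-order Markov chain on a polynomial alphabet. It needs one Kraus operator per symbol and holds against polynomially larger HMMs (Proposition~\ref{prop:explicit}).
\end{itemize}

Section~\ref{sec:models} fixes the models and the evaluation metric. Section~\ref{sec:main} constructs the pair model and states the results. Section~\ref{sec:conclusion} discusses their scope, and all proofs are in Appendix~\ref{sec:proofs}.

\section{From HMMs to HQMMs}
\label{sec:models}
Subsections~\ref{sec:hmm} and~\ref{sec:hqmm} describe the two model classes, and Subsection~\ref{sec:metric} defines the advantage of one over the other. The alphabet $\Sigma$ is finite, of size $s$. Logarithms are natural, $\log_+=\max\{\log,0\}$, and $\Ent$ denotes Shannon entropy. Inequalities between Hermitian matrices refer to the positive semidefinite order, and $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

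\subsection{Hidden Markov Models}
\label{sec:hmm}
An $N$-state HMM consists of an initial distribution $\pi$ and nonnegative $N\times N$ matrices $T_y$ whose sum is column-stochastic. It assigns probabilities
\[
H(y_1^T)=\mathbf 1^{\top}T_{y_T}\cdots T_{y_1}\pi,\qquad y_1^T=(y_1,\ldots,y_T).
\]
This is the \emph{edge-emitting} convention. The \emph{state-emitting} HMMs used by \citet{ning} form the subclass with $T_y=\operatorname{diag}(C(y,:))A$, for a transition matrix $A$ and an emission matrix $C$. Every HMM that we construct is state-emitting, and every limitation that we prove applies to all edge-emitting HMMs. The results therefore hold under either convention.

\subsection{Hidden Quantum Markov Models}
\label{sec:hqmm}
An $n$-dimensional HQMM consists of a density matrix $\rho_0$ and operations
\[
\cK_y(\rho)=\sum_{i=1}^wK_{y,i}\rho K_{y,i}^\dagger,\qquad
\sum_{y,i}K_{y,i}^\dagger K_{y,i}=\I .
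\]
The Kraus rank $w$ is unrestricted unless stated otherwise. The model assigns probabilities
\[
Q(y_1^T)=\tr\cK_{y_T}\cdots\cK_{y_1}(\rho_0)=\tr(E_{y_1^T}\rho_0),
\qquad E_{y_1^T}=\cK_{y_1}^*\cdots\cK_{y_T}^*(\I),
\]
where $\cK_y^*$ is the adjoint map. For each $m$, the effects $\{E_z:z\in\Sigma^m\}$ form a \emph{measurement}: they are positive semidefinite and sum to $\I$. If $\rho_t$ is the filtered state after $t$ symbols, the next $m$ symbols equal $z$ with probability
\begin{equation}
\label{eq:trace}
\tr(E_z\rho_t)\le\tr E_z .
\end{equation}

\subsection{Evaluation Metric}
\label{sec:metric}
A \emph{source} is a stationary process $(Y_t)_{t\ge1}$ on a finite alphabet, with law $P$. The log-loss of a model $G$ on $P$ is
\[
\ell(P,G)=\limsup_{T\to\infty}\Bigl(-\frac1T\,\E\log G(Y_1^T)\Bigr).
\]
It is at least the entropy rate $h(P)$, with equality for $G=P$. The description accuracy reported in HQMM benchmarks is, when positive, one minus the empirical log-loss divided by $\log s$.

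\begin{definition}[Advantage]
The advantage on the source $P$ is
\[
\Delta_{n,N}(P)=\inf_H\ell(P,H)-\inf_Q\ell(P,Q),
\]
where $H$ ranges over $N$-state HMMs and $Q$ over $n$-dimensional HQMMs. We write $\cQ_n$ for the class of sources generated by $n$-dimensional HQMMs.
\end{definition}

For $P\in\cQ_n$, the advantage is the infimal Kullback--Leibler rate from $P$ to an $N$-state HMM. We will use one elementary fact repeatedly. If $H$ emits independent blocks of length $k$ with law $R$, and $R$ is positive on every block that $P$ can produce, then
\begin{equation}
\label{eq:blocks}
\ell(P,H)=-\frac1k\,\E\log R(Y_1^k).
\end{equation}

\section{The Largest Advantage of an HQMM}
\label{sec:main}
Subsection~\ref{sec:pair} turns an HQMM into an HMM of no greater size. Subsection~\ref{sec:guarantees} states its guarantee and the two sharp bounds.

\subsection{The Pair Model}
\label{sec:pair}
We first build a classical replacement for the quantum memory. Let $\{E_z\}$ be a finite measurement on $\mathbb C^n$, with zero effects removed, and put
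\[
\tau_z=\frac{E_z}{\tr E_z},\qquad \nu(z)=\frac{\tr E_z}{n}.
\]
Then $\nu$ is a distribution and $\sum_z\nu(z)\tau_z=\I/n$. Fix an integer $1\le M\le n$ and let $J=\lfloor\log_2M\rfloor$. For $j=1,\ldots,J$, set
\[
m_j=\lfloor M/2^j\rfloor,\qquad k_j=\lceil 2^jn/m_j\rceil .
\]
Draw $m_jk_j$ independent outcomes from $\nu$, split them into $m_j$ groups of size $k_j$, and let $\sigma_{j,a}$ be the average of $\tau_z$ over group $a$. Define the random map
\begin{equation}
\label{eq:Phi}
\Phi(\sigma)=\frac{\tr\sigma}{2n}\,\I+\sum_{j=1}^J2^{-j-1}\frac n{m_j}\sum_{a=1}^{m_j}\tr(\sigma_{j,a}\sigma)\,\sigma_{j,a}.
\end{equation}
Since $\sum_jm_j<M$ and $\E\sigma_{j,a}=\I/n$, it has the measure-and-prepare form
\begin{equation}
\label{eq:mp}
\Phi(\sigma)=\sum_{a=1}^{M}\tr(F_a\sigma)\,\sigma_a,\qquad F_a\ge0,\qquad \E\sum_aF_a\le\I,
\end{equation}
where the $\sigma_a$ are density matrices. Replacing a measurement by a random list of its outcomes is an established idea \citep{wintermassar,frenkel}. Here the list must also prepare a state for the rest of the sequence, and the error is measured in log-loss.

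Now take an HQMM and a horizon $m$, and build $\Phi$ from the measurement $\{E_z:z\in\Sigma^m\}$. Put
\begin{equation}
\label{eq:pair}
\widetilde R(u,v)=\tr\cK_v\Phi\cK_u(\I/n),\qquad
\zeta=\sum_{u,v\in\Sigma}\widetilde R(u,v),\qquad R=\widetilde R/\zeta .
\end{equation}
The \emph{pair model} emits independent pairs with law $R$. By \eqref{eq:mp}, $\E\zeta\le1$ and $R$ is a mixture of at most $M$ product distributions. The pair model is therefore a state-emitting HMM with at most $2M$ states. A state records the mixture component and the position within the pair.

\subsection{Mathematical Guarantees}
\label{sec:guarantees}
Proposition~\ref{prop:cut} bounds the log-likelihood lost by inserting $\Phi$. It allows the model's state $\sigma$ to differ from the true state $\rho$, so it remains valid after earlier approximations.

\begin{proposition}
\label{prop:cut}
Let $\rho$ be a density matrix, and let $\sigma\ge0$ satisfy $\rho\le c\sigma$ for some $c>0$. Let $Z$ have law $\mu(z)=\tr(E_z\rho)$ and be independent of $\Phi$. Then
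\[
\E\log\frac{\tr(E_Z\sigma)}{\tr(E_Z\Phi(\sigma))}
\le-\E\log\tr(\tau_Z\rho)+\log\frac nM+12 .
\]
\end{proposition}

\begin{remark}[Origin of the factor one half]
The first term on the right equals $\log n-D_{\mathrm{KL}}(\mu\|\nu)$. Erasing the true state, that is, replacing $\rho$ by $\I/n$, costs $D_{\mathrm{KL}}(\mu\|\nu)$. A memory that is expensive to erase is thus cheap to make classical. The pair model alternates the two operations and pays about $\log n$ for every two symbols.
\end{remark}

Theorem~\ref{thm:own} settles the case in which the HQMM is correctly specified.

\begin{theorem}
\label{thm:own}
For every $n\ge2$,
\[
\tfrac12\log n-6\le\sup_{P\in\cQ_n}\Delta_{n,n}(P)\le\tfrac12\log n+7 .
\]
More precisely:
\begin{enumerate}
\item[(a)] If $P\in\cQ_n$ and $2\le N\le n$, some pair model $H$ with at most $N$ states satisfies
\[
\ell(P,H)\le h(P)+\log n-\tfrac12\log N+7 .
\]
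\item[(b)] If $n=4^k$ with $k\ge1$, there is a source $P\in\cQ_n$ with $s=n^3$ and $w=1$ such that, for all $N$,
\[
\Delta_{n,N}(P)\ge\tfrac12\log n-\log_+(N/n)-3 .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:any} settles the unrestricted case for every pair of model sizes.

\begin{theorem}
\label{thm:any}
There is an absolute constant $C$ such that, for all $n,N\ge1$,
\[
\log_+\frac n{\log 2N}-C\le\sup_P\Delta_{n,N}(P)\le\log_+\frac n{\log 2N}+7 .
\]
The supremum is over all sources. The lower bound also holds when it is restricted to sources generated by finite-state classical HMMs.
\end{theorem}

The source that attains this sharp value has a very large alphabet. The leading term is attained by a much simpler one.

\begin{proposition}
\label{prop:explicit}
For every $\varepsilon\in(0,1)$ and $\kappa\ge1$ there is an integer $d\ge3$ with the following property. For every $n=d^k$ with $k\ge1$, there is a first-order Markov source $P$ on $4^{dk}$ symbols such that
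\[
\Delta_{n,N}(P)\ge(1-\varepsilon)\log n\qquad\text{for all }N\le n^\kappa .
\]
This advantage is achieved by an HQMM with $w=1$.
\end{proposition}

\begin{remark}[Interpretation of the bounds]
At equal size $N=n$, the largest advantage depends on the source as follows.
\begin{center}
\upshape
\begin{tabular}{ll}
\hline
Source & Largest advantage per symbol\\
\hline
HMM with $n$ states & $0$\\
HQMM of dimension $n$ & $\frac12\log n+O(1)$\\
HMM of any size, or any stationary process & $\log n-\log\log n+O(1)$\\
\hline
\end{tabular}
\end{center}
The first row is standard: the generating HMM attains the entropy rate and is itself an $n$-dimensional HQMM \citep{srinivasan}. By the second row, an advantage above $\frac12\log n+7$ proves that no $n$-dimensional HQMM generated the data.
\end{remark}

\begin{remark}[Relation to reported gains]
The six-state HMM benchmark of \citet{ning} belongs to the first row when $n=6$. A margin observed there must come from finite samples, optimization, or normalization. The last of these deserves checking, because the Newton--Schulz polynomial used there maps $1$ to $0.701$ and so does not enforce the Kraus constraint exactly. Multiplying all Kraus operators by $\beta$ changes the score by $2\log\beta$ per symbol. All HQMMs in this paper are exactly trace-preserving.
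\end{remark}

\section{Conclusion}
\label{sec:conclusion}
This paper determined, up to additive constants, how far an HQMM can outperform an HMM of the same size in log-likelihood. On its own output the limit is $\frac12\log n$. On the output of a larger classical model it is $\log n-\log\log n$, and polynomially many classical states reduce this value by only a constant.

These results concern the expressiveness of the two classes for large $n$. The extremal alphabets must grow with $n$, since the advantage never exceeds $\log s$. Our constants are too large to be informative at the dimensions $n\le8$ of current benchmarks. We have also not determined the advantage on $\cQ_n$ when $N$ is much larger than $n$.

\appendix
\section{Proofs}
\label{sec:proofs}
The four statements are proved in the order in which they appear.

\subsection{Proof of Proposition~\ref{prop:cut}}
Write $f(z)=\tr(\tau_z\rho)$ and $g(z)=\tr(\tau_z\sigma)$. Then $\mu=nf\nu$, and $f$ and $g$ are positive on the support of $\mu$. Lemma~\ref{lem:list} shows that a random list of outcomes is rarely bad for a fresh outcome.

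\begin{lemma}
\label{lem:list}
Let $Z\sim\mu$ and $Z_1,\ldots,Z_S\sim\nu$ be independent, and let $\theta=n/(S+1)$. For every $\varepsilon>0$,
\[
\Pr\Bigl[\theta\sum_{j=1}^Sg(Z_j)\tr(\tau_Z\tau_{Z_j})<\varepsilon f(Z)g(Z)\Bigr]\le\varepsilon+2\theta .
\]
\end{lemma}

\begin{proof}
Draw $Z_0,\ldots,Z_S$ independently from $\nu$. Abbreviate $f_i=f(Z_i)$, $g_i=g(Z_i)$, $\tau_i=\tau_{Z_i}$, and $G_{ij}=\tr(\tau_i\tau_j)\ge0$. Define
\[
B=\Bigl\{i:\theta\sum_{j\ne i}g_jG_{ij}<\varepsilon f_ig_i\Bigr\},\qquad p=\theta\sum_{i\in B}f_i .
\]
The probability in the lemma is $\E[nf_0\mathbf 1\{0\in B\}]$, which equals $\E p$ by exchangeability. We show that $p\le\varepsilon+2\theta$ for every realization.

Every $i\in B$ has $g_i>0$. Since $G$ is symmetric and $g_j/g_i+g_i/g_j\ge2$,
\[
\sum_{\substack{i,j\in B\\ i\ne j}}G_{ij}
\le\sum_{\substack{i,j\in B\\ i\ne j}}\frac{g_j}{g_i}G_{ij}
\le\sum_{i\in B}\frac{\varepsilon f_i}{\theta}=\frac{\varepsilon p}{\theta^2}.
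\]
Let $X$ be the block row $(\tau_i^{1/2})_{i\in B}$, so that $XX^\dagger=\sum_{i\in B}\tau_i$. The diagonal blocks of $X^\dagger X$ have operator norm at most $1$. Its off-diagonal blocks satisfy $\|\tau_i^{1/2}\tau_j^{1/2}\|_F^2=G_{ij}$. Hence
\[
p=\theta\tr(\rho XX^\dagger)\le\theta\|X^\dagger X\|_\infty\le\theta+\sqrt{\varepsilon p}\le\theta+\frac{\varepsilon+p}2,
\]
which gives $p\le\varepsilon+2\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Let
\[
\Lambda=\log\frac{f(Z)g(Z)}{\tr(\tau_Z\Phi(\sigma))}.
\]
We must show that $\E\Lambda\le\log(n/M)+12$. Since $f\le1$ and $g\le\tr\sigma$, the first term of \eqref{eq:Phi} gives $\Lambda\le\log 2n$ for every realization.

Fix $1\le j\le J$ and let $Z_1,\ldots,Z_S$ be the $S=m_jk_j$ outcomes drawn at scale $j$. Then $\theta=n/(S+1)\le2^{-j}$. Also $m_j\ge M/2^{j+1}$, so $k_j\le4^{j+1}n/M$. Expand both copies of each $\sigma_{j,a}$ in \eqref{eq:Phi} and discard the cross terms, which are nonnegative. This gives
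\[
\tr(\tau_Z\Phi(\sigma))\ge\frac{2^{-j-1}n}{m_jk_j^2}\sum_{i=1}^Sg(Z_i)\tr(\tau_Z\tau_{Z_i})
\ge\frac{2^{-j-1}}{k_j}\,\theta\sum_{i=1}^Sg(Z_i)\tr(\tau_Z\tau_{Z_i}).
\]
By Lemma~\ref{lem:list} with $\varepsilon=2^{-j}$, we have $\Lambda\le\log(8\cdot16^jn/M)$ except with probability $3\cdot2^{-j}$.

Put $\Lambda'=(\Lambda-\log(8n/M))/\log16$. We have shown that $\Pr[\Lambda'>j]\le3\cdot2^{-j}$ for $1\le j\le J$, and that $\Lambda'\le\log_{16}(M/4)\le J$. Therefore
\[
\E\Lambda'\le\sum_{j\ge0}\Pr[\Lambda'>j]\le2+\sum_{j\ge2}3\cdot2^{-j}=\frac72 .
\]
It follows that $\E\Lambda\le\log(n/M)+17\log2<\log(n/M)+12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:own}}

\begin{proof}[Proof of part (a)]
Let $M=\lfloor N/2\rfloor\ge N/3$ and $c=\log(n/M)+12$. Take an HQMM that generates $P$, and define
\[
a_m=-\E\log\tr E_{Y_1^m}.
\]
By \eqref{eq:trace}, $a_m\le\Ent(Y_1^m)$, so $\liminf_m(a_{m+1}-a_m)\le h(P)$. Choose $m\ge2$ and $t\ge1$ such that
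\begin{equation}
\label{eq:choice}
a_{m+1}-a_m\le h(P)+\tfrac14,\qquad \Ent(Y_{t+2}\mid Y_1^{t+1})\le h(P)+\tfrac14 .
\end{equation}
Build $\Phi$ with horizon $m$, independently of the source. Write
\[
X=Y_1^t,\qquad U=Y_{t+1},\qquad V=Y_{t+2},\qquad W=(Y_{t+3},\ldots,Y_{t+m+1}),\qquad Z=(V,W).
\]

Given $(X,U)$, the word $Z\in\Sigma^m$ has law $\tr(E_z\rho_{t+1})$. Apply Proposition~\ref{prop:cut} with $\rho=\rho_{t+1}$ and $\sigma=\cK_U(\I/n)$. Its hypothesis holds because $\rho_{t+1}$ is proportional to $\cK_U(\rho_t)$ and $\rho_t\le\I$. We have $\tr(E_Z\sigma)=(\tr E_{UZ})/n$ and $\tr(\tau_Z\rho)=P(Z\mid X,U)/\tr E_Z$. Averaging over $(X,U)$ and using stationarity gives
\begin{equation}
\label{eq:low}
\E\log\tr(E_Z\Phi(\sigma))\ge-a_{m+1}-\log n+a_m-\Ent(Z\mid X,U)-c .
\end{equation}

On the other hand, $\tr(E_Z\Phi(\sigma))=\widetilde R(U,V)\,p_\Phi(W\mid U,V)$. Here $p_\Phi(\cdot\mid u,v)$ is the law of $m-1$ symbols emitted from the state $\cK_v\Phi\cK_u(\I/n)/\widetilde R(u,v)$. Gibbs' inequality, applied conditionally on $(\Phi,X,U,V)$, gives
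\begin{equation}
\label{eq:high}
\E\log\tr(E_Z\Phi(\sigma))\le\E\log\widetilde R(U,V)-\Ent(W\mid X,U,V).
\end{equation}
Combine \eqref{eq:low} and \eqref{eq:high} with the chain rule and with $\E\log\zeta\le\log\E\zeta\le0$. The result is
\[
-\E\log R(U,V)\le\log n+c+(a_{m+1}-a_m)+\Ent(V\mid X,U).
\]
Some realization of $\Phi$ satisfies the same inequality. By \eqref{eq:blocks} and \eqref{eq:choice}, its pair model has
\[
\ell(P,H)\le h(P)+\tfrac14+\tfrac12\Bigl(\log n+\log\frac{3n}N+12\Bigr)\le h(P)+\log n-\tfrac12\log N+7 .\qedhere
\]
\end{proof}

The lower bound uses sources of the following form. Let $(X,Z)$ be a pair with uniform marginals on finite sets $\mathcal X$ and $\mathcal Z$. Let $(X_{t-1},Z_t)$, $t\ge1$, be independent copies of it. The \emph{linked source} is the first-order Markov chain $Y_t=(Z_t,X_t)$, on $s=|\mathcal X||\mathcal Z|$ symbols.

Suppose $\phi_x,\psi_z\in\mathbb C^n$ are unit vectors and the average of $\psi_z\psi_z^\dagger$ over $z$ is $\I/n$. Then $K_{(z,x)}=\sqrt{n/s}\,\phi_x\psi_z^\dagger$ and $\rho_0=\I/n$ define an HQMM $Q$ with $w=1$. For $t\ge2$ it satisfies $Q(y_t\mid y_1^{t-1})=(n/s)|\psi_{z_t}^\dagger\phi_{x_{t-1}}|^2$. On the linked source, therefore,
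\begin{equation}
\label{eq:linkedQ}
\ell(P,Q)=\log s-\E\log\bigl(n|\psi_Z^\dagger\phi_X|^2\bigr).
\end{equation}
Lemma~\ref{lem:linked} reduces the classical side to a single pair as well.

\begin{lemma}
\label{lem:linked}
On a linked source, every $N$-state HMM satisfies $\ell(P,H)\ge\log s-\sup_r\E\log r(X,Z)$. The supremum is over functions
\begin{equation}
\label{eq:r}
r(x,z)=\sum_{j=1}^N\pi_ju_j(x)v_j(z),
\end{equation}
where $\pi$ is a probability vector and the functions $u_j,v_j\ge0$ have uniform mean $1$.
\end{lemma}

\begin{proof}
We may assume that $H$ is positive on every word that $P$ can produce. Fix $t\ge2$ and let $\alpha$ be the filtering distribution of $H$ after $Y_1^{t-1}$. Then
\[
sH(Y_t\mid Y_1^{t-1})=\sum_j\alpha_jb_j(Z_t,X_t),\qquad b_j(y)=s\sum_iT_y(i,j),
\]
and each $b_j$ has uniform mean $1$. Given $(X_{t-1},Z_t)$, the variable $X_t$ is uniform and independent of $Y_1^{t-1}$, and the law of $Y_1^{t-1}$ depends only on $X_{t-1}$. Conditional Jensen's inequality therefore gives $\E\log(sH(Y_t\mid Y_1^{t-1}))\le\E\log r(X,Z)$, where $\pi_ju_j(x)=\E[\alpha_j\mid X_{t-1}=x]$ and $v_j(z)$ is the average of $b_j(z,\cdot)$. Summing over $t$ proves the claim.
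\end{proof}

Lemma~\ref{lem:mixing} bounds this supremum when the pair is only weakly correlated in $L^2$. It is a log-loss form of the expander mixing argument.

\begin{lemma}
\label{lem:mixing}
Suppose that all complex-valued functions $u,v$ satisfy
\begin{equation}
\label{eq:cov}
\bigl|\E[u(X)v(Z)]-\E u(X)\,\E v(Z)\bigr|\le n^{-1/2}\|u(X)\|_2\|v(Z)\|_2 .
\end{equation}
Then every $r$ of the form \eqref{eq:r} satisfies $\E\log r(X,Z)\le\log_+(N/n)+3$.
\end{lemma}

\begin{proof}
Let $\vartheta$ be a Cauchy variable with characteristic function $e^{-|t|/2}$. For $a\ge0$ and $\lambda>0$,
\[
\min\{a,\lambda\}=\E_\vartheta\bigl[a^{1/2+i\vartheta}\lambda^{1/2-i\vartheta}\bigr],
\]
where $0^{1/2+i\vartheta}=0$. Take $a=\pi_ju_j(X)v_j(Z)$, and apply \eqref{eq:cov} to $u_j^{1/2+i\vartheta}$ and $v_j^{1/2+i\vartheta}$, which have norm $1$. This shows that $\E\min\{a,\lambda\}$ is within $\sqrt{\lambda\pi_j/n}$ of its value for independent $X$ and $Z$. That value is at most $\pi_j$. Since $\min\{\cdot,\lambda\}$ is subadditive,
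\[
\lambda\Pr[r\ge\lambda]\le\E\min\{r,\lambda\}\le\sum_j\bigl(\pi_j+\sqrt{\lambda\pi_j/n}\bigr)\le1+\sqrt{\lambda N/n}.
\]
Setting $\lambda=e^t$ and integrating gives
\[
\E\log r\le\int_0^\infty\Bigl(e^{-t}+\min\bigl\{1,\sqrt{N/n}\,e^{-t/2}\bigr\}\Bigr)dt\le3+\log_+(N/n).\qedhere
\]
\end{proof}

Lemma~\ref{lem:bases} supplies a pair that is weakly correlated in this sense and yet has large mutual information. Two orthonormal bases of $\mathbb C^n$ are \emph{unbiased} if all squared moduli of inner products between them equal $1/n$. We use the familiar finite-field method for constructing such bases \citep{wootters}.

\begin{lemma}
\label{lem:bases}
Let $q=2^k$ and $n=q^2$. There are two families $\{\phi_x\}$ and $\{\psi_z\}$ in $\mathbb C^n$, each a union of $q$ pairwise unbiased bases, such that $n|\psi_z^\dagger\phi_x|^2\in\{0,q\}$ for all $x$ and $z$.
\end{lemma}

\begin{proof}
Index the coordinates by $(t_1,t_2)\in\mathbb F_q^2$, and let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For $x,z\in\mathbb F_q^3$, put
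\[
\phi_x(t_1,t_2)=q^{-1}\chi(x_0t_1t_2+x_1t_1+x_2t_2),\qquad
\psi_z(t_1,t_2)=q^{-1/2}\chi(z_2t_1)\,\mathbf 1\{t_2=z_0t_1+z_1\}.
\]
By orthogonality of characters, fixing $x_0$ or $z_0$ gives an orthonormal basis. If $x_0\ne x_0'$, summing over $t_2$ leaves a single value of $t_1$, so $\phi_x^\dagger\phi_{x'}=\pm1/q$. If $z_0\ne z_0'$, the two supporting lines meet in one point, so $\psi_z^\dagger\psi_{z'}=\pm1/q$. Finally,
\[
\psi_z^\dagger\phi_x=\pm q^{-3/2}\sum_{t\in\mathbb F_q}\chi(x_0z_0t^2+ct)
\]
for some $c\in\mathbb F_q$. Squaring is additive in characteristic two. The summand is therefore a character of $t$, and the sum is $0$ or $q$.
\end{proof}

\begin{proof}[Proof of part (b) and of the two-sided bound]
Take the families of Lemma~\ref{lem:bases}. Let $(X,Z)$ have density $F(x,z)=n|\psi_z^\dagger\phi_x|^2$ with respect to the uniform distribution. Its marginals are uniform because both families are unions of bases. The linked source $P$ is exactly the output of the HQMM in \eqref{eq:linkedQ}. Thus $P\in\cQ_n$, $s=q^6=n^3$, and $\ell(P,Q)=\log s-\frac12\log n$.

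To check \eqref{eq:cov}, define
\[
A_u=\frac1{qn}\sum_xu(x)\bigl(\phi_x\phi_x^\dagger-\I/n\bigr),\qquad
B_v=\frac1{qn}\sum_zv(z)\bigl(\psi_z\psi_z^\dagger-\I/n\bigr).
\]
The left side of \eqref{eq:cov} equals $n|\tr(A_uB_v)|$. Terms of $A_u$ from different bases are Frobenius-orthogonal, by unbiasedness. Within one basis the projectors are orthonormal, and removing the trace part does not increase the norm. Hence $\|A_u\|_F^2\le\|u(X)\|_2^2/(qn)$, and likewise for $B_v$. This proves \eqref{eq:cov}, with constant $1/q=n^{-1/2}$. Lemmas~\ref{lem:linked} and~\ref{lem:mixing} now give part (b).

For general $n\ge4$, choose a power of four $n'\in(n/4,n]$. We have $\cQ_{n'}\subseteq\cQ_n$: extend the operators by zero, and add the projector onto the unused subspace as one more Kraus operator. The source of part (b) for $n'$ then has
\[
\Delta_{n,n}(P)\ge\tfrac12\log(n/4)-\log4-3\ge\tfrac12\log n-6 .
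\]
For $n<4$ the lower bound is negative, and a constant source suffices. The upper bound is part (a) with $N=n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}
For the upper bound we project the memory onto a random subspace of dimension about $\log N$ and round it to a net. Random projections were used to compress quantum models by \citet{stark}. Lemma~\ref{lem:project} gives the log-loss estimate needed here.

\begin{lemma}
\label{lem:project}
Let $\Pi$ be a Haar-random projector of rank $b$ on $\mathbb C^n$. If $A,\sigma\ge0$ and $\tr(A\sigma)>0$, then
\[
\E\log\Bigl(\frac nb\tr(A\Pi\sigma\Pi)\Bigr)\ge\log\tr(A\sigma)-\log\frac nb-2 .
\]
\end{lemma}

\begin{proof}
Let $x$ be a unit vector, and let $z$ satisfy $z^\dagger x\neq0$. Write $z_\perp$ for the component of $z$ orthogonal to $x$. Conjugate $\Pi$ by the unitary that fixes $x$ and multiplies $x^\perp$ by $e^{i\varphi}$. This preserves the law of $\Pi$ and replaces $z^\dagger\Pi x$ by
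\[
(z^\dagger x)(x^\dagger\Pi x)+e^{i\varphi}z_\perp^\dagger\Pi x .
\]
Averaging over $\varphi$ with Jensen's formula gives $\E\log|z^\dagger\Pi x|\ge\log|z^\dagger x|+\E\log x^\dagger\Pi x$. The variable $x^\dagger\Pi x$ has law $\operatorname{Beta}(b,n-b)$, or equals $1$ if $b=n$. Hence
\[
\E\log x^\dagger\Pi x=-\sum_{i=b}^{n-1}\frac1i\ge-\log\frac nb-1 .
\]
Now write $A=\sum_iz_iz_i^\dagger$ and $\sigma=\sum_jx_jx_j^\dagger$, and put $p_{ij}=|z_i^\dagger x_j|^2/\tr(A\sigma)$. By concavity of the logarithm,
\[
\E\log\frac{\tr(A\Pi\sigma\Pi)}{\tr(A\sigma)}\ge\sum_{p_{ij}>0}p_{ij}\,\E\log\frac{|z_i^\dagger\Pi x_j|^2}{|z_i^\dagger x_j|^2}\ge-2\log\frac nb-2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $b=\min\{n,\max\{1,\lfloor(\log N)/7\rfloor\}\}$, so that $b\ge\min\{n,(\log2N)/15\}$. Fix an HQMM $Q$ with $\ell(P,Q)<\infty$, and put $Q_*(y)=(\tr E_y)/n$ for $y\in\Sigma^b$. Applying \eqref{eq:trace} to consecutive blocks gives
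\begin{equation}
\label{eq:reset}
b\,\ell(P,Q)\ge-\E\log Q_*(Y_1^b)-\log n .
\end{equation}

Let $J_1,\ldots,J_{b-1}:\mathbb C^b\to\mathbb C^n$ be independent Haar isometries. Put $\Pi_t=J_tJ_t^\dagger$ and $\Psi_t(\sigma)=(n/b)\Pi_t\sigma\Pi_t$, and define
\[
\widetilde Q(y)=\tr\cK_{y_b}\Psi_{b-1}\cK_{y_{b-1}}\cdots\Psi_1\cK_{y_1}(\I/n).
\]
Insert the maps $\Psi_t$ one at a time, applying Lemma~\ref{lem:project} conditionally on those already inserted. For every $y$ with $Q_*(y)>0$, this gives
\begin{equation}
\label{eq:insert}
\E\log\widetilde Q(y)\ge\log Q_*(y)-(b-1)\bigl(\log(n/b)+2\bigr).
\end{equation}

Next, let $\{v_a\}$ be a $\frac12$-net of the unit sphere of $\mathbb C^b$ with at most $25^b$ points. Successive approximation writes each unit vector as $x=\sum_a\beta_av_a$, with $\beta_a\ge0$ and $\sum_a\beta_a\le2$. By Cauchy--Schwarz, $xx^\dagger\le2\sum_a\beta_av_av_a^\dagger$. The spectral theorem then gives, for every $b\times b$ matrix $B\ge0$, numbers $c_a(B)\ge0$ with
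\[
B\le\sum_ac_a(B)v_av_a^\dagger,\qquad\sum_ac_a(B)\le4\tr B .
\]
We take the solution of least Euclidean norm, which is measurable in $B$.

Put $\sigma_{0,1}=\I/n$ and $\sigma_{t,a}=J_tv_av_a^\dagger J_t^\dagger$ for $1\le t<b$. For $u\in\Sigma$, define the weights
\[
\omega_t(a,u,a')=c_{a'}\Bigl(\frac nbJ_t^\dagger\cK_u(\sigma_{t-1,a})J_t\Bigr)\quad(t<b),\qquad
\omega_b(a,u,1)=\tr\cK_u(\sigma_{b-1,a}).
\]
With $a_0=a_b=1$, set
\[
\widetilde R(y)=\sum_{a_1,\ldots,a_{b-1}}\ \prod_{t=1}^b\omega_t(a_{t-1},y_t,a_t),\qquad\zeta=\sum_y\widetilde R(y).
\]
We have $\Psi_t\cK_u(\sigma_{t-1,a})\le\sum_{a'}\omega_t(a,u,a')\sigma_{t,a'}$, and all the maps are positive, so $\widetilde R\ge\widetilde Q$. Moreover, $\sum_u\omega_b(a,u,1)=1$. For $t<b$, the expectation over $J_t$ of $\sum_{u,a'}\omega_t(a,u,a')$ is at most $4$, because $\E\Pi_t=(b/n)\I$. Integrating out $J_{b-1},\ldots,J_1$ in this order gives $\E\zeta\le4^{b-1}$.

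Under the normalized weights, $(a_t)$ is a Markov chain and each $y_t$ is drawn independently given $(a_{t-1},a_t)$. Independent blocks with law $\widetilde R/\zeta$ therefore form a state-emitting HMM $H$ with states $(t,a_{t-1},a_t)$. It has one state if $b=1$, and at most $b\,625^b\le e^{7b}\le N$ states otherwise. By \eqref{eq:blocks}, \eqref{eq:reset}, \eqref{eq:insert} and Jensen's inequality, some choice of the isometries satisfies
\[
\ell(P,H)-\ell(P,Q)\le\frac{\log n+(b-1)\bigl(\log(n/b)+2+\log4\bigr)}b\le\log\frac nb+4 .
\]
The right side is at most $\log_+(n/\log2N)+\log15+4$, and $\log 15<3$.
\end{proof}

For the lower bound, consecutive symbols will share a vector that is hidden in a random subspace. Lemma~\ref{lem:ceiling} gives a condition under which no small HMM can exploit a shared variable.

\begin{lemma}
\label{lem:ceiling}
Let $\xi_0,\xi_1,\ldots$ be independent and identically distributed. Given them, let the $Y_t$ be independent, each drawn from a fixed kernel applied to $(\xi_{t-1},\xi_t)$. Suppose that
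\[
\bigl\|\E[\varphi(Y_1)\mid\xi_0,\xi_1]\bigr\|_2\le4
\]
for every $\varphi:\Sigma\to[0,2N^2]$ with $\E\varphi(Y_1)=1$. Then every $N$-state HMM satisfies $\ell(P,H)\ge\Ent(Y_1)-\log16$.
\end{lemma}

\begin{proof}
Let $p$ be the law of $Y_1$. On its support, define
\[
A_{ij}(y)=\frac{T_y(i,j)}{p(y)},\qquad m(y)=1+\frac1N\sum_{i,j}A_{ij}(y),\qquad
B_{ij}(y)=\frac{A_{ij}(y)}{m(y)}+\frac1N,
\]
and let $b_{ij}=\E B_{ij}(Y_1)$. Then $\E m(Y_1)\le2$, $\sum_ib_{ij}\le2$, and $B_{ij}/b_{ij}\le N^2+1\le2N^2$. Since $A_{ij}\le mB_{ij}$, Jensen's inequality gives
\[
\E\log\frac{H(Y_1^T)}{\prod_tp(Y_t)}\le T\log2+\log\sum_{i_0,\ldots,i_T}\pi_{i_0}\,\E\prod_{t=1}^TB_{i_ti_{t-1}}(Y_t).
\]
By hypothesis, the kernel $\E[B_{ij}(Y_1)\mid\xi_0,\xi_1]$ defines an operator on $L^2$ of the law of $\xi_0$ with Hilbert--Schmidt norm at most $4b_{ij}$. The expectation of the product is a matrix element of $T$ such operators between constant functions, so it is at most $\prod_t4b_{i_ti_{t-1}}$. The sum over paths is therefore at most $8^T$, which proves the claim.
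\end{proof}

We verify this condition using two published results.
\begin{enumerate}
\item[(F1)] Let $X_1,\ldots,X_k$ be jointly Gaussian, each standard in $\mathbb R^d$, with joint covariance at most $p$ times the identity. Then $\E\prod_if_i(X_i)\le\prod_i\|f_i(X_i)\|_p$ for all measurable $f_i\ge0$ \citep[Theorem~1]{cdp}.
\item[(F2)] There is an absolute $c_0\in(0,1)$ such that, for $1\le k\le c_0r$, the Gram matrix of $k$ independent uniform unit vectors in $\mathbb R^r$ has operator norm at most $4/3$, except with probability at most $e^{-c_0r}$. This is a special case of \citet[Theorem~5.58]{vershynin}.
\end{enumerate}
Lemma~\ref{lem:smooth} says that a bounded test of a Gaussian matrix reveals little about a random combination of its columns. It is related to the subspace sampling estimates of \citet{raz} and \citet{klartag}.

\begin{lemma}
\label{lem:smooth}
Let $W$ be a $d\times r$ standard Gaussian matrix, and let $c$ be an independent uniform unit vector in $\mathbb R^r$. Suppose $0\le\varphi\le D$, $\E\varphi(W)=1$, and $c_0r\ge24\log2D$. Then $\|\E[\varphi(W)\mid Wc]\|_2\le4$.
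\end{lemma}

\begin{proof}
The vector $Wc$ has the standard Gaussian law $\gamma$. Write $\bar\varphi(Wc)$ for the conditional expectation. We claim that every measurable $F\subseteq\mathbb R^d$ satisfies
\begin{equation}
\label{eq:weak}
\int_F\bar\varphi\,d\gamma\le2\gamma(F)^{2/3}.
\end{equation}
Let $\gamma(F)=e^{-u}$. If $u<1$, the right side exceeds $1$. If $u>c_0r$, the left side is at most $De^{-u}\le e^{-2u/3}$.

In the remaining case, let $k=\lfloor c_0r/u\rfloor$, so that $1\le k\le c_0r$ and $c_0r/2\le uk\le c_0r$. Put $g(W)=\Pr[Wc\in F\mid W]$. Then $\E g^k$ is the probability that $Wc_1,\ldots,Wc_k$ all lie in $F$, for independent copies $c_i$ of $c$. Given the $c_i$, the covariance of these vectors is their Gram matrix tensored with the identity. Hence (F1) and (F2) give
\[
\E g^k\le e^{-3uk/4}+e^{-c_0r}\le2e^{-3uk/4}.
\]
Apply Jensen's inequality under the probability density $\varphi$, and use $(\log2D)/k\le u/12$:
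\[
\int_F\bar\varphi\,d\gamma=\E[\varphi g]\le\bigl(\E[\varphi g^k]\bigr)^{1/k}\le(2D)^{1/k}e^{-3u/4}\le e^{-2u/3}.
\]
This proves \eqref{eq:weak}. Taking $F=\{\bar\varphi>\lambda\}$ yields $\gamma(F)\le8\lambda^{-3}$. Therefore
\[
\int\bar\varphi^2\,d\gamma\le4+\int_2^\infty2\lambda\cdot8\lambda^{-3}\,d\lambda=12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $r=\lceil48c_0^{-1}\log2N\rceil$. If $n<2r+2$, the claimed bound is nonpositive for a large enough $C$, and a constant source suffices. Assume from now on that $n\ge2r+2$.

Let $U$ and $V$ be independent $n\times r$ standard Gaussian matrices, stacked into a $2n\times r$ matrix $W$. Let $c$ be an independent uniform unit vector. Then $x=Vc$ and $x'=Uc$ are independent standard Gaussian vectors. Define
\[
K_W=\alpha\,U(V^\top V)^{-1}V^\top,\qquad\alpha^2=\frac{n-r-1}r\ge\frac n{2r}.
\]
We have $\E U^\top U=n\mathbb I_r$, and the inverse Wishart mean gives $\E\tr(V^\top V)^{-1}=r/(n-r-1)$. By rotation invariance, $\E[V(V^\top V)^{-2}V^\top]=\I/(n\alpha^2)$. Hence
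\begin{equation}
\label{eq:KW}
\E K_W^\top K_W=\I,\qquad K_Wx=\alpha x' .
\end{equation}

\emph{The source.} For an integer $L\ge1$, partition each Euclidean space $\mathbb R^d$ into the dyadic cubes of side $2^{-L}$ that tile $[-L,L)^d$ and one remaining cell. Write $[\cdot]$ for the cell containing a point. Let the $\xi_t$ be independent copies of $[x]$. Draw $Y_t$ from the conditional law of $[W]$ given $([x],[x'])=(\xi_{t-1},\xi_t)$. This defines a stationary finite-state HMM $P$ with hidden state $(\xi_{t-1},\xi_t)$. Since $x$ and $x'$ are independent, $(\xi_{t-1},Y_t,\xi_t)$ has the law of $([x],[W],[x'])$.

\emph{The classical loss.} The pair $([x],[x'])$ is a function of $Wc$, and conditional expectation contracts $L^2$. Lemma~\ref{lem:smooth} with $D=2N^2$ therefore verifies the hypothesis of Lemma~\ref{lem:ceiling}. For every $L$ and every $N$-state HMM,
\begin{equation}
\label{eq:classical}
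\ell(P,H)\ge\Ent(Y_1)-\log16 .
\end{equation}

\emph{The quantum loss.} Let $p$ be the law of $Y_1$. By \eqref{eq:KW}, the operations
\[
\cK_y(\rho)=\frac{p(y)}2\Bigl(\E\bigl[K_W\rho K_W^\top\bigm|[W]=y\bigr]+\frac{\tr\rho}n\,\I\Bigr)
\]
and the initial state $\rho_0=\I/n$ define an $n$-dimensional HQMM $Q$. For each cell $\xi$ of $\mathbb R^n$, let $e_\xi$ be the unit vector in the direction of some nonzero point of $\xi$. Put
\[
B(\xi,y)=\frac{\cK_y(e_\xi e_\xi^\top)}{p(y)}\ge\frac{\I}{2n},\qquad
\lambda(\xi,y,\xi')=\frac1{e_{\xi'}^\top B(\xi,y)^{-1}e_{\xi'}}\ge\frac1{2n}.
\]
Cauchy--Schwarz gives $B(\xi,y)\ge\lambda(\xi,y,\xi')\,e_{\xi'}e_{\xi'}^\top$. Start from $\rho_0\ge e_{\xi_0}e_{\xi_0}^\top/n$ and iterate along the hidden path. This yields
\[
Q(Y_1^T)\ge\frac1n\prod_{t=1}^Tp(Y_t)\,\lambda(\xi_{t-1},Y_t,\xi_t),
\]
and so $\ell(P,Q)\le\Ent(Y_1)-\E\log\lambda([x],[W],[x'])$.

Now let $L\to\infty$. Almost surely $x$ and $x'$ are nonzero, the three cells shrink to points, and $K$ is continuous at $W$. By \eqref{eq:KW},
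\[
B([x],[W])\to\frac{\alpha^2}2\,\frac{x'x'^\top}{\|x\|^2}+\frac{\I}{2n},\qquad
\lambda([x],[W],[x'])\to\frac{\alpha^2}2\,\frac{\|x'\|^2}{\|x\|^2}+\frac1{2n}.
\]
Fatou's lemma applies because $\lambda\ge1/(2n)$. Since $\E\log\|x'\|=\E\log\|x\|$, it gives
\[
\liminf_{L\to\infty}\E\log\lambda\ge\log\frac{\alpha^2}2\ge\log\frac n{4r}.
\]
Together with \eqref{eq:classical}, this shows that $\Delta_{n,N}(P)\ge\log(n/r)-\log64-1$ for large $L$. As $r$ is at most an absolute multiple of $\log2N$, the lower bound follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:explicit}}
The source passes a noisy copy of a random string from each symbol to the next. The HQMM stores the string in fingerprint states, in the spirit of \citet{buhrman}.

\begin{proof}
Let $\delta=\varepsilon/(2\kappa)$, let $d$ be odd, and let $n=d^k$. Take $X=(X^{(1)},\ldots,X^{(k)})$ uniform on $(\{\pm1\}^d)^k$. Obtain $Z$ by flipping each coordinate independently with probability $(1-\delta)/2$. Let $P$ be the linked source, which has $s=4^{dk}$ symbols.

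Use \eqref{eq:linkedQ} with $\phi_x=\psi_x=n^{-1/2}\,x^{(1)}\otimes\cdots\otimes x^{(k)}$. The average of $\psi_z\psi_z^\dagger$ is $\I/n$, and
\[
\ell(P,Q)=\log s-k\,\E\log(S^2/d),
\]
where $S$ is a sum of $d$ independent signs of mean $\delta$. Since $d$ is odd, $1\le|S|\le d$. Also $S/d\to\delta$ in probability as $d\to\infty$, so $(\E\log S^2)/\log d\to2$. Fix $d$ so large that $\E\log(S^2/d)\ge(1-\varepsilon/2)\log d$. Then $\ell(P,Q)\le\log s-(1-\varepsilon/2)\log n$.

The two-function hypercontractive inequality \citep[Chapters~9--10]{odonnell} states that $\E[f(X)g(Z)]\le\|f(X)\|_{1+\delta}\|g(Z)\|_{1+\delta}$ for all real $f$ and $g$. Let $p=1/(1+\delta)$. For $r$ as in \eqref{eq:r}, it gives
\[
\E r^p\le\sum_j\pi_j^p\,\E\bigl[u_j(X)^pv_j(Z)^p\bigr]\le\sum_j\pi_j^p\le N^{1-p}.
\]
Thus $\E\log r\le p^{-1}\log\E r^p\le\delta\log N\le(\varepsilon/2)\log n$. By Lemma~\ref{lem:linked}, every $N$-state HMM has $\ell(P,H)\ge\log s-(\varepsilon/2)\log n$. Subtracting the two losses completes the proof.
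\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Adhikary et~al.(2020)]{adhikary} S.~Adhikary, S.~Srinivasan, G.~Gordon, and B.~Boots. Expressiveness and learning of hidden quantum Markov models. \emph{AISTATS}, 2020.
\bibitem[Banchi(2023)]{banchi} L.~Banchi. Accuracy vs memory advantage in the quantum simulation of stochastic processes. arXiv:2312.13473.
\bibitem[Bernal and Tavakoli(2026)]{bernal} A.~Bernal and A.~Tavakoli. Toward large quantum advantage in the prepare-and-measure experiments. arXiv:2612.34450.
\bibitem[Buhrman et~al.(2001)]{buhrman} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf. Quantum fingerprinting. \emph{Phys. Rev. Lett.} 87:167902, 2001.
\bibitem[Chaturvedi(2026)]{chaturvedi} A.~Chaturvedi. Exponential predictive advantage of qubits over bits. arXiv:2612.47071.
\bibitem[Chen et~al.(2015)]{cdp} W.-K.~Chen, N.~Dafnis, and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280:643--689, 2015. arXiv:1306.2410.
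\bibitem[Cifuentes et~al.(2026)]{cifuentes} S.~Cifuentes, S.~Figueira, A.~Bendersky, and M.~Moron. Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences. arXiv:2612.03834.
\bibitem[Fanizza et~al.(2024)]{fanizza} M.~Fanizza, J.~Lumbreras, and A.~Winter. Quantum theory in finite dimension cannot explain every general process with finite memory. \emph{Commun. Math. Phys.} 405, 2024.
\bibitem[Frenkel and Weiner(2015)]{frenkel} P.~E.~Frenkel and M.~Weiner. Classical information storage in an $n$-level quantum system. \emph{Commun. Math. Phys.} 340:563--574, 2015.
\bibitem[Gao et~al.(2022)]{gao} X.~Gao, E.~R.~Anschuetz, S.-T.~Wang, J.~I.~Cirac, and M.~D.~Lukin. Enhancing generative models via quantum correlations. \emph{Phys. Rev. X} 12:021037, 2022.
\bibitem[Gu et~al.(2012)]{gu} M.~Gu, K.~Wiesner, E.~Rieper, and V.~Vedral. Quantum mechanics can reduce the complexity of classical models. \emph{Nat. Commun.} 3:762, 2012.
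\bibitem[Holevo(1973)]{holevo} A.~S.~Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. \emph{Probl. Inf. Transm.} 9:177--183, 1973.
\bibitem[Klartag and Regev(2011)]{klartag} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
\bibitem[Lumbreras et~al.(2026)]{lumbreras} J.~Lumbreras, H.~Ma, J.~Thompson, and M.~Gu. An irreducible quantum advantage in aligning world models with reality. arXiv:2608.19779.
\bibitem[Monras et~al.(2010)]{monras} A.~Monras, A.~Beige, and K.~Wiesner. Hidden quantum Markov models and non-adaptive read-out of many-body states. arXiv:1002.2337.
\bibitem[Ning(2026)]{ning} N.~Ning. Newton--Schulz retraction-based inference enables hidden quantum Markov models to outperform classical HMMs. arXiv:2608.06554.
\bibitem[O'Donnell(2014)]{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
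\bibitem[Raz(1999)]{raz} R.~Raz. Exponential separation of quantum and classical communication complexity. \emph{STOC}, 1999.
\bibitem[Sharan et~al.(2018)]{sharan} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Prediction with a short memory. \emph{STOC}, 2018.
\bibitem[Srinivasan et~al.(2018)]{srinivasan} S.~Srinivasan, G.~Gordon, and B.~Boots. Learning hidden quantum Markov models. \emph{AISTATS}, 2018.
\bibitem[Stark and Harrow(2014)]{stark} C.~J.~Stark and A.~W.~Harrow. Compressibility of positive semidefinite factorizations and quantum models. arXiv:1412.7437.
\bibitem[Sundar and Elliott(2026)]{sundar} R.~Sundar and T.~J.~Elliott. Quantum dimension reduction of hidden Markov models. arXiv:2601.16126.
\bibitem[Vershynin(2012)]{vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012. arXiv:1011.3027.
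\bibitem[Winter and Massar(2001)]{wintermassar} A.~Winter and S.~Massar. Compression of quantum measurement operations. \emph{Phys. Rev. A} 64:012311, 2001.
\bibitem[Wootters and Fields(1989)]{wootters} W.~K.~Wootters and B.~D.~Fields. Optimal state-determination by mutually unbiased measurements. \emph{Ann. Phys.} 191:363--381, 1989.
\bibitem[Yang et~al.(2021)]{yang} C.~Yang, A.~J.~P.~Garner, F.~Liu, N.~Tischler, J.~Thompson, M.-H.~Yung, M.~Gu, and O.~Dahlsten. Provable superior accuracy in machine learned quantum models. arXiv:2105.14434.
\end{thebibliography}

\end{document}
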